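\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Id}{I}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}

\begin{document}

\title{On a Nonlinear Littlewood--Paley Inequality for Averaged Operators in $r$-Uniformly Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be an averaged self-map of a convex subset of a Banach space, and let $T$ have a fixed point $y$. By a theorem of Baillon and Bruck, the iterates $x_n:=Tx_{n-1}$ satisfy $\|x_n-x_{n-1}\|=O(n^{-1/2})$. We prove that $\|x_n-x_{n-1}\|=o(n^{-1/2})$ in every uniformly convex space, whatever its modulus of convexity. If the space is $r$-uniformly convex, $r\ge2$, we obtain the Littlewood--Paley type inequality
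$\sum_n n^{r/2-1}\|x_n-x_{n-1}\|^r\le K\|x_0-y\|^r$.
The same holds for firmly nonexpansive operators in the sense of Bruck which are defined on the whole space and have a fixed point. More generally, we treat Krasnoselskij--Mann iterations and products of resolvents with variable step sizes.

The inequality describes exactly how slowly the displacements of an averaged operator on $\ell_r$ can decay. Its validity on $\ell_r(Y)$, for some equivalent norm on $Y$, characterizes the spaces $Y$ with an $r$-uniformly convex renorming. For nonlinear operators, the $o(n^{-1/2})$ rate can fail in a reflexive space. Our main tool is a three balls theorem for the iterates, which is valid in all normed spaces.
\end{abstract}

\section{Introduction}
Averaged operators $T=(1-\alpha)\Id+\alpha R$, where $R$ is nonexpansive and $\alpha\in(0,1)$, are the basic devices for computing fixed points without a contraction property. Suppose that $T$ has a fixed point $y$. Even in Hilbert spaces, the iterates $x_n:=Tx_{n-1}$ may fail to converge in norm, see \cite{GL} and the recent examples in \cite{BT}. The progress of the iteration is therefore measured by the displacements $\|x_n-x_{n-1}\|$. There are two known ways to estimate them.

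The first one uses the geometry of the space and goes back to Krasnoselskij \cite{Kr} and Groetsch \cite{Gr}. For $r$-uniformly convex spaces, it is captured by the $\alpha$-firmly nonexpansive operators of B\"erd\"ellima and Steidl \cite{BS}. This class contains the averaged operators as well as the firmly nonexpansive operators of Bruck \cite{Bruck}. Its defining inequality gives
\begin{equation}\label{eq:old}
\sum_{n\ge1}\|x_n-x_{n-1}\|^r<\infty,\qquad\text{and hence}\qquad \|x_n-x_{n-1}\|=o(n^{-1/r}).
\end{equation}
For $r=2$, and in particular in Hilbert spaces, this is the well-known rate $o(n^{-1/2})$, see \cite{DY,Ma}.

The second way ignores the geometry. Baillon and Bruck \cite{BB} proved the rate $O(n^{-1/2})$ in every normed space. Cominetti, Soto and Vaisman \cite{CSV} extended it to variable step sizes, and Bravo and Cominetti \cite{BC} showed that their constant is optimal. So, for $r>2$, the rate obtained from uniform convexity is worse than the rate obtained without it. This raises the question of what uniform convexity contributes at all.

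We answer this question. In every uniformly convex Banach space, an averaged operator with a fixed point satisfies
\begin{equation}\label{eq:new1}
\|x_n-x_{n-1}\|=o(n^{-1/2}).
\end{equation}
If the space is $r$-uniformly convex, then moreover
\begin{equation}\label{eq:new2}
\sum_{n\ge1}\big(\sqrt n\,\|x_n-x_{n-1}\|\big)^r\,\frac1n\le K\|x_0-y\|^r ,
\end{equation}
where $K$ depends only on $\alpha$, $r$ and the convexity constant. Thus the exponent $1/2$ is universal, and $r$ determines the summability of the normalized displacements. Neither smoothness of the norm nor Opial's property is needed. Both statements also hold for Bruck's operators $T:X\to X$ with a fixed point.

Relation \eqref{eq:new1} follows easily from the Baillon--Bruck theorem if the iterates converge in norm, which covers linear operators on reflexive spaces. For general nonlinear operators we know of no earlier result of this kind beyond $r=2$, not even in $L_p$, $p>2$. Inequality \eqref{eq:new2} is a nonlinear counterpart of the Littlewood--Paley inequalities for linear diffusion semigroups with values in uniformly convex spaces. These are due to Xu \cite{Xu} and Mart\'inez, Torrea and Xu \cite{MTX}, see also Hyt\"onen and Naor \cite{HN}.

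For $r>2$, too much is lost if uniform convexity is applied to single steps. We apply it to iterates $x_m,x_n$ which are about $\sqrt n$ steps apart. To this end, we construct a point which lies within $\frac12\|x_0-y\|$ of each of the three points $y$, $x_m$ and $x_n$. The construction runs along the Markov chains which underlie the distance estimates in \cite{CSV} and in Kobayashi's paper \cite{Ko}. The new idea is to transport points along these chains, and not only bounds for distances.

The outline of the paper is as follows. Section~\ref{s:prelim} fixes the notation and the two iterations under consideration. Section~\ref{s:balls} contains the three balls theorem. The main results are proved in Section~\ref{s:rates}. In Section~\ref{s:optimal}, we show that \eqref{eq:new2} is optimal in $\ell_r$, that it characterizes $r$-uniformly convex renormability, and that \eqref{eq:new1} can fail in reflexive spaces. Section~\ref{s:examples} gives applications to semigroups and to the proximal point algorithm.

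\section{Uniformly Convex Spaces and Two Iterations}\label{s:prelim}
All spaces are real. For a normed space $(X,\|\cdot\|)$, we use the modulus of convexity in the inverse form
\[
\omega(\eta):=\sup\big\{\|u-v\|:\ \|u\|\le1,\ \|v\|\le1,\ \tfrac12\|u+v\|\ge1-\eta\big\},\qquad\eta\ge0 .
\]
The function $\omega$ is nondecreasing and bounded by $2$. The space is \emph{uniformly convex} if $\omega(\eta)\to0$ as $\eta\to0$. As in \cite{BS}, it is called \emph{$r$-uniformly convex}, $r\in[2,\infty)$, if there is $c_r>0$ such that
\begin{equation}\label{eq:runif}
\|(1-w)u+wv\|^r\le(1-w)\|u\|^r+w\|v\|^r-\frac{c_r}2w(1-w)\|u-v\|^r
\end{equation}
for all $u,v\in X$ and $w\in[0,1]$. This is equivalent to a modulus of convexity of power type $r$, see \cite[Proposition 2.1]{BS}. For $p\in(1,\infty)$, the spaces $L_p$ and $\ell_p$ have this property with $r=\max\{p,2\}$.

Taking $w=\frac12$ in \eqref{eq:runif}, we get $\omega(\eta)^r\le\frac8{c_r}\big(1-(1-\eta)_+^r\big)$. The right-hand side is concave in $\eta$ and vanishes at $0$. Hence
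\begin{equation}\label{eq:omega}
\omega(2\eta)^r\le\frac{16}{c_r}\big(1-(1-\eta)^r\big),\qquad\eta\in[0,1].
\end{equation}

A set-valued operator $A$ on $X$ is \emph{accretive} if $\|u-u'\|\le\|u-u'+\sigma(v-v')\|$ whenever $v\in Au$, $v'\in Au'$ and $\sigma>0$. Its \emph{resolvents} $J_\sigma:=(\Id+\sigma A)^{-1}$ are single-valued and nonexpansive on $\ran(\Id+\sigma A)$, and
\begin{equation}\label{eq:res}
J_\sigma(u+\sigma v)=u\qquad\text{for }v\in Au,\ \sigma>0 .
\end{equation}
We call $A$ \emph{$m$-accretive} if, in addition, all resolvents are defined on the whole space.

Let $C\subseteq X$ be convex and $x_0,y\in C$. We study an explicit and an implicit iteration.
\begin{itemize}
\item[(E)] Let $R:C\to C$ be nonexpansive with $Ry=y$. For $\lambda_n\in(0,1)$, set
\[
x_n:=(1-\lambda_n)x_{n-1}+\lambda_nRx_{n-1},\qquad s_n:=\lambda_n(1-\lambda_n).
\]
\item[(I)] Let $A$ be accretive with $0\in Ay$, and let every $J_\sigma$, $\sigma>0$, be defined on $C$ and map $C$ into itself. For $\lambda_n>0$, set
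\[
x_n:=J_{\lambda_n}x_{n-1},\qquad s_n:=\lambda_n^2 .
\]
\end{itemize}
In both cases, we write
\[
D:=\|x_0-y\|,\qquad a_n:=\frac{x_{n-1}-x_n}{\lambda_n},\qquad t_n:=\sum_{i=1}^n\lambda_i,\qquad\tau_n:=\sum_{i=1}^ns_i .
\]
Thus $a_n=x_{n-1}-Rx_{n-1}$ in case (E), and $a_n\in Ax_n$ in case (I). Any tail $(x_n)_{n\ge m}$ is an iteration of the same type. We refer to it as the iteration \emph{restarted at} $m$. The following facts are standard.

\begin{lemma}\label{l:mono}
In both cases, the sequences $(\|x_n-y\|)_n$ and $(\|a_n\|)_n$ are nonincreasing.
\end{lemma}

\begin{proof}
Each step applies a nonexpansive operator which fixes $y$. This gives the first claim. In case (E), we have
\[
\|a_{n+1}\|\le\|x_n-Rx_{n-1}\|+\|Rx_{n-1}-Rx_n\|\le(1-\lambda_n)\|a_n\|+\lambda_n\|a_n\| .
\]
In case (I), relation \eqref{eq:res} with $\sigma=\lambda_{n+1}$ yields
$\sigma\|a_{n+1}\|=\|J_\sigma(x_n+\sigma a_n)-J_\sigma x_n\|\le\sigma\|a_n\|$.
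\end{proof}

\begin{remark}\label{r:bruck}
Let $X$ be a Banach space. An operator $T:X\to X$ is \emph{firmly nonexpansive in the sense of Bruck} if
$\|Tx-Tx'\|\le\|(1-w)(x-x')+w(Tx-Tx')\|$ for all $x,x'\in X$ and $w\in[0,1)$.
This means that $T$ is the resolvent $J_1$ of the $m$-accretive operator with graph $\{(Tx,x-Tx):x\in X\}$, see \cite{BR}. If $T$ has a fixed point, its iterates are therefore of type {\rm(I)} with $C=X$ and $\lambda_n=1$.
\end{remark}

\section{A Three Balls Theorem}\label{s:balls}
In this section, $X$ is an arbitrary normed space and $(x_n)_n$ is given by (E) or (I). We first unwind two iterates $x_m$ and $x_n$ simultaneously, using the same operations for both.

\begin{proposition}\label{p:chain}
Let $1\le m\le n$. There is a Markov chain on a finite set of states which stops in a terminal state after a bounded number of steps and has the following properties. Every state $\xi$ carries two points $u_\xi,v_\xi\in C$ at distance at most $D$ from $y$, a \emph{gap} $g_\xi\ge0$ and a \emph{clock} $\theta_\xi\in[0,\tau_m]$.
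\begin{itemize}
\item[i)] The initial state carries $u=x_m$, $v=x_n$, $g=t_n-t_m$ and $\theta=\tau_m$.
\item[ii)] A terminal state is either \emph{merged} or an \emph{exit}. In a merged state, $u=v$. In an exit, $\theta=0$ and $u=x_0$. Moreover, an exit has $(v,g)=(Rx_k,t_k+1)$ for some $k<n$ in case {\rm(E)}, and $(v,g)=(x_k,t_k)$ for some $k\le n$ in case {\rm(I)}.
\item[iii)] Let $\xi$ be a nonterminal state with random successor $\xi'$. Then there is a nonexpansive operator $\Phi_\xi:C\to C$ with $\Phi_\xi y=y$ and
\[
u_\xi=\Phi_\xi(\E u_{\xi'}),\qquad v_\xi=\Phi_\xi(\E v_{\xi'}).
\]
\item[iv)] With the same notation,
\[
\E g_{\xi'}=g_\xi,\qquad\theta_\xi-\E\theta_{\xi'}\le\E(g_{\xi'}-g_\xi)^2 .
\]
Further, $g_{\xi'}-g_\xi\le1$ in case {\rm(E)} and $g_{\xi'}-g_\xi\le\sqrt{\tau_m}$ in case {\rm(I)}.
\end{itemize}
\end{proposition}

\begin{proof}
1. In case (E), we use symbols $P_j$ and $Q_j$. They stand for the points $x_j$ and $Rx_j$ and have the positions $t_j$ and $t_j+1$, respectively. The states are the pairs $(P_j,P_k)$ with $j\le k\le n$, the pairs $(P_j,Q_k)$ with $j\le k<n$, and the pairs $(Q_j,Q_k)$ with $j<k<n$, where always $0\le j\le m$. The points $u,v$ are those of the two symbols. The gap is the second position minus the first one, and the clock is $\tau_j$.

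The chain starts in $(P_m,P_n)$. The states $(P_j,P_j)$ are merged and the states $(P_0,Q_k)$ are exits. The other states have the following transitions.
\begin{center}
\begin{tabular}{llll}
state&successors&probabilities&$\Phi$\\\hline
$(P_j,P_k)$, $j<k$&$(P_j,P_{k-1})$, $(P_j,Q_{k-1})$&$1-\lambda_k$, $\lambda_k$&$\Id$\\
$(P_j,Q_k)$, $j\ge1$&$(P_{j-1},Q_k)$, $(Q_{j-1},Q_k)$&$1-\lambda_j$, $\lambda_j$&$\Id$\\
$(Q_j,Q_k)$&$(P_j,P_k)$&$1$&$R$
\end{tabular}
\end{center}
The sum $j+k$ never increases and decreases at least in every second step, so the chain stops. Properties i)--iii) hold by the definition of the iteration.

When $P_i$ is replaced by $P_{i-1}$ or $Q_{i-1}$, its position changes by $-\lambda_i$ or $1-\lambda_i$. This change has modulus at most $1$, mean $0$ and variance $s_i$. The clock changes only in the second row, where it drops by $s_j$. This proves iv).

2. In case (I), the states are the pairs $(j,k)$ with $0\le j\le m$ and $j\le k\le n$. They carry $u=x_j$, $v=x_k$, $g=t_k-t_j$ and $\theta=\tau_j$. The chain starts in $(m,n)$. The states $(j,j)$ are merged, and the states $(0,k)$, $k\ge1$, are exits.

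For any other state, set $\sigma:=\lambda_j\lambda_k/(\lambda_j+\lambda_k)$. The chain moves to $(j-1,k)$ with probability $\sigma/\lambda_j$ and to $(j,k-1)$ with probability $\sigma/\lambda_k$. Then
\[
\E u_{\xi'}=x_j+\sigma a_j,\qquad\E v_{\xi'}=x_k+\sigma a_k ,
\]
so that iii) holds with $\Phi_\xi=J_\sigma$ by \eqref{eq:res}. The gap changes by $\lambda_j\le\sqrt{\tau_m}$ or by $-\lambda_k$. This change has mean $0$ and variance $\sigma(\lambda_j+\lambda_k)$, while the expected drop of the clock is $\sigma\lambda_j$.
\end{proof}

Let $c_{m,n}$ denote the probability that this chain stops in an exit.

\begin{lemma}\label{l:exit}
Let $1\le m\le n$, and assume $\tau_m\ge1$ in case {\rm(E)}. Then
\begin{equation}\label{eq:exit}
c_{m,n}\le\frac{3(t_n-t_m)}{\sqrt{\tau_m}} .
\end{equation}
If $\beta,\gamma\ge0$ and $\|u_\xi-v_\xi\|\le\beta+\gamma g_\xi$ for all exits $\xi$, then
\begin{equation}\label{eq:dist}
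\|x_m-x_n\|\le\Big(\frac{3\beta}{\sqrt{\tau_m}}+\gamma\Big)(t_n-t_m).
\end{equation}
\end{lemma}

\begin{proof}
Set $L:=\sqrt{\tau_m}$ and $g_0:=t_n-t_m$. For \eqref{eq:exit}, we may assume $g_0<L$. Stop the chain as soon as it reaches a terminal state or a gap of at least $L$. Let $g_*$ and $\theta_*$ be the gap and the clock at this time.

By Proposition~\ref{p:chain} iv), the gap is a nonnegative martingale and $g_*\le2L$. Hence
\[
\Prob(g_*\ge L)\le g_0/L\qquad\text{and}\qquad\E g_*^2\le2Lg_0 .
\]
Moreover, $g^2+\theta$ is a submartingale. Since $\theta_*\le\tau_m=L^2$, we obtain
\[
L^2\,\Prob(\theta_*=0)\le\E(\tau_m-\theta_*)\le\E g_*^2\le2Lg_0 .
\]
If the original chain ends in an exit, then $g_*\ge L$ or $\theta_*=0$. This proves \eqref{eq:exit}.

By Proposition~\ref{p:chain} iii), we have $\|u_\xi-v_\xi\|\le\E\|u_{\xi'}-v_{\xi'}\|$. Therefore $\|x_m-x_n\|$ is at most the expectation of $\|u-v\|$ in the terminal state. This expectation is bounded by $\beta c_{m,n}+\gamma g_0$, which gives \eqref{eq:dist}.
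\end{proof}

The next theorem is the key to all that follows.

\begin{thm}[Three balls]\label{t:balls}
Let $1\le m\le n$, and assume $\tau_m\ge1$ in case {\rm(E)}. If $3(t_n-t_m)/\sqrt{\tau_m}\le c<1$, then there exists $z\in C$ with
\begin{equation}\label{eq:balls}
\|z-y\|\le(1-c)D,\qquad\|z-x_m\|\le cD,\qquad\|z-x_n\|\le cD .
\end{equation}
\end{thm}

\begin{proof}
Let $c_\xi$ be the probability that the chain, started in $\xi$, stops in an exit. Working backwards from the terminal states, we define points of $C$ by
\[
z_\xi:=\begin{cases}u_\xi&\text{if $\xi$ is merged},\\ y&\text{if $\xi$ is an exit},\\ \Phi_\xi(\E z_{\xi'})&\text{otherwise.}\end{cases}
\]
We claim that
\[
\|z_\xi-y\|\le(1-c_\xi)D,\qquad\|z_\xi-u_\xi\|\le c_\xi D,\qquad\|z_\xi-v_\xi\|\le c_\xi D .
\]
This is clear for merged states, where $c_\xi=0$, and for exits, where $c_\xi=1$. Suppose that it holds for the successors of $\xi$. Since $c_\xi=\E c_{\xi'}$, Proposition~\ref{p:chain} iii) yields
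\begin{align*}
\|z_\xi-y\|&=\|\Phi_\xi(\E z_{\xi'})-\Phi_\xi y\|\le\E\|z_{\xi'}-y\|\le(1-c_\xi)D,\\
\|z_\xi-u_\xi\|&=\|\Phi_\xi(\E z_{\xi'})-\Phi_\xi(\E u_{\xi'})\|\le\E\|z_{\xi'}-u_{\xi'}\|\le c_\xi D,
\end{align*}
and likewise for $v_\xi$. This proves the claim.

The point $\tilde z$ attached to the initial state thus satisfies \eqref{eq:balls} with $c_{m,n}$ in place of $c$. By Lemma~\ref{l:exit}, we have $c_{m,n}\le c$. The point $z:=y+\frac{1-c}{1-c_{m,n}}(\tilde z-y)$ lies within $(1-c)D$ of $y$ and within $(c-c_{m,n})D$ of $\tilde z$. Hence it satisfies \eqref{eq:balls}.
\end{proof}

\begin{remark}\label{r:credit}
In case {\rm(E)}, our chain is a step-by-step version of the coupling in \cite{CSV}, where an estimate of type \eqref{eq:exit} for consecutive iterates is proved with the constant $1/\sqrt\pi$. In case {\rm(I)}, the chain encodes the recursion of Kobayashi \cite{Ko}. These works bound $\|x_m-x_n\|$, which corresponds to the last two balls in \eqref{eq:balls}. For instance, Lemma~\ref{l:exit} with $\beta=2D$ and $\gamma=0$ gives, under its assumptions on $m$,
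\begin{equation}\label{eq:BB}
\|a_{m+1}\|\le6D/\sqrt{\tau_m}.
\end{equation}
It is the ball around $y$ which carries the additional information. For linear $R$ and $y=0$, the iterates are averages of the vectors $R^ix_0$ with respect to probability distributions, and one can obtain $z$ from the common part of two such distributions. This device is familiar from the zero-two law of Ornstein and Sucheston \cite{OS}. Theorem~\ref{t:balls} is a nonlinear substitute for it.
\end{remark}

\section{Rates of Asymptotic Regularity}\label{s:rates}
We now show that the factor $D$ in \eqref{eq:BB} can be replaced by a quantity which is small whenever the distance to $y$ has decreased only a little.

\begin{thm}\label{t:local}
Let $X$ be a normed space and let $(x_n)_n$ be given by {\rm(E)} or {\rm(I)} with $D>0$. Let $n\ge1$, and assume $\tau_n\ge\frac12$ in case {\rm(E)}. Then
\[
\sqrt{\tau_n}\,\|a_n\|\le36\,D\,\omega(2\eta),\qquad\text{where}\quad\eta:=1-\frac{\|x_n-y\|}{D}.
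\]
\end{thm}

\begin{proof}
After a translation and a dilation, we may assume $y=0$ and $D=1$. Then $1-\eta\le\|x_i\|\le1$ for all $i\le n$. Set $\varepsilon:=\omega(2\eta)$ and $L:=\sqrt{\tau_n}$. Further, let $M:=1$ in case (E) and $M:=\max_{i\le n}\lambda_i$ in case (I). In both cases, $\lambda_i\le M$ and $s_i\le M^2$ for $i\le n$.

1. \emph{Single steps.} In case (I), we have $x_i=J_{\lambda_i/2}\big(\frac12(x_{i-1}+x_i)\big)$ by \eqref{eq:res}. Hence $\frac12\|x_{i-1}+x_i\|\ge\|x_i\|\ge1-\eta$, so that $\lambda_i\|a_i\|\le\varepsilon$ for $i\le n$.

In case (E), let $e_l:=\|x_{l-1}\|-\frac12\|x_{l-1}+Rx_{l-1}\|\ge0$. The point $x_l$ is a convex combination of the midpoint of $[x_{l-1},Rx_{l-1}]$ and one of the endpoints. The midpoint has the weight $2\min\{\lambda_l,1-\lambda_l\}\ge2s_l$. Thus $\|x_l\|\le\|x_{l-1}\|-2s_le_l$, and so $\sum_{l\le n}2s_le_l\le\eta$. If $i\le n$ and $\tau_i\ge\frac12$, it follows that $e_l\le\eta$ for some $l\le i$. Then $\frac12\|x_{l-1}+Rx_{l-1}\|\ge1-2\eta$, and Lemma~\ref{l:mono} gives
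\begin{equation}\label{eq:single}
\|a_i\|\le\|a_l\|\le\varepsilon\qquad\text{whenever }i\le n,\ \tau_i\ge\tfrac12 .
\end{equation}

In both cases, we obtain $M\|a_n\|\le\varepsilon$. This proves the theorem if $L\le24M$. From now on, let $M<L/24$, and let $m$ be the first index with $\tau_m\ge L^2/4$. Then
\begin{equation}\label{eq:split}
\tau_{n-1}-\tau_m\ge\tfrac34L^2-2M^2\ge L^2/4 .
\end{equation}
Note that $L^2/4\ge1$ in case (E).

2. \emph{Short chords.} Let $m\le j\le k\le n$ with $t_k-t_j\le L/12$. Then $3(t_k-t_j)/\sqrt{\tau_j}\le\frac12$. By Theorem~\ref{t:balls} with $c=\frac12$, there is a point $z$ such that $2z$, $2(x_j-z)$ and $2(x_k-z)$ belong to the unit ball. The midpoint of $2z$ and $2(x_j-z)$ is $x_j$, whose norm is at least $1-\eta$. By the definition of $\omega$, we get $\|x_j-2z\|\le\varepsilon/2$. The same holds for $x_k$. Consequently,
\[
\|x_j-x_k\|\le\varepsilon .
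\]

3. \emph{Long chords.} Let $m\le k\le n$. We go from $m$ to $k$ in jumps, each as long as possible subject to increasing $t$ by at most $L/12$. Since $\lambda_i<L/24$ for $i\le n$, every jump except possibly the last one increases $t$ by more than $L/24$. Step 2 therefore gives
\begin{equation}\label{eq:long}
\|x_k-x_m\|\le\varepsilon+\frac{24\varepsilon}{L}(t_k-t_m).
\end{equation}

4. \emph{Conclusion.} Consider the iteration restarted at $m$, and its chain for the pair $x_{n-1},x_n$. In an exit, we have $u=x_m$. Further, $(v,g)=(x_k,t_k-t_m)$ with $m\le k\le n$ in case (I), and $(v,g)=(Rx_k,t_k-t_m+1)$ with $m\le k<n$ in case (E). In the latter case, $\|Rx_k-x_k\|=\|a_{k+1}\|\le\varepsilon$ by \eqref{eq:single}. Hence, by \eqref{eq:long}, every exit satisfies
\[
\|u-v\|\le2\varepsilon+\frac{24\varepsilon}L\,g .
\]
Now \eqref{eq:dist} and \eqref{eq:split} yield
\[
\lambda_n\|a_n\|=\|x_{n-1}-x_n\|\le\Big(\frac{6\varepsilon}{\sqrt{\tau_{n-1}-\tau_m}}+\frac{24\varepsilon}L\Big)\lambda_n\le\frac{36\varepsilon}L\,\lambda_n .\qedhere
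\]
\end{proof}

Our two main results follow by applying this estimate to tails of the iteration.

\begin{thm}\label{t:littleo}
Let $X$ be uniformly convex and let $(x_n)_n$ be given by {\rm(E)} or {\rm(I)}. If $\tau_n\to\infty$, then
\[
\lim_{n\to\infty}\sqrt{\tau_n}\,\|a_n\|=0 .
\]
\end{thm}

\begin{proof}
Let $D_m:=\|x_m-y\|$ and $d:=\lim_mD_m$. We may assume that all $D_m$ are positive. Fix $m$ and apply Theorem~\ref{t:local} to the iteration restarted at $m$. Since $(\tau_n-\tau_m)/\tau_n\to1$, we obtain
\[
\limsup_{n\to\infty}\sqrt{\tau_n}\,\|a_n\|\le36\,D_m\,\omega\big(2(1-d/D_m)\big).
\]
The right-hand side tends to zero as $m\to\infty$. For $d>0$ this follows from uniform convexity, and for $d=0$ from $\omega\le2$.
\end{proof}

\begin{thm}\label{t:LP}
Let $X$ be $r$-uniformly convex and $K_r:=16\cdot36^r/c_r$. Let $(x_n)_n$ be given by {\rm(E)} or {\rm(I)}. Then, for all $n\ge1$,
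\begin{equation}\label{eq:localr}
\tau_n^{r/2}\|a_n\|^r\le K_r\big(\|x_0-y\|^r-\|x_n-y\|^r\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:LP}
\sum_{n\ge1}s_n\,\tau_n^{r/2-1}\|a_n\|^r\le2^{r+1}K_r\Big(\|x_0-y\|^r-\lim_{n\to\infty}\|x_n-y\|^r\Big).
\end{equation}
\end{thm}

\begin{proof}
We may assume $D>0$. Write $\Delta_i:=\|x_{i-1}-y\|^r-\|x_i-y\|^r\ge0$. Inequality \eqref{eq:localr} follows from Theorem~\ref{t:local} and \eqref{eq:omega}, except in case (E) with $\tau_n<\frac12$. In that case, \eqref{eq:runif} gives $\frac{c_r}2s_i\|a_i\|^r\le\Delta_i$. Summing over $i\le n$, and using Lemma~\ref{l:mono} and $\tau_n^{r/2}\le\tau_n$, we again get \eqref{eq:localr}.

For $j\in\Z$, let $G_j:=\{n\ge1:2^j\le\tau_n<2^{j+1}\}$. Suppose that $G_j$ is nonempty, and let $k$ be its first element. Let $m\ge0$ be the last index with $\tau_m<2^{j-1}$. Then $\tau_k-\tau_m\ge2^{j-1}$, and all indices $i$ with $m<i\le k$ belong to $G_{j-1}\cup G_j$. By Lemma~\ref{l:mono} and by \eqref{eq:localr} for the iteration restarted at $m$,
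\[
\sum_{n\in G_j}s_n\tau_n^{r/2-1}\|a_n\|^r\le2^{(j+1)r/2}\|a_k\|^r\le2^r(\tau_k-\tau_m)^{r/2}\|a_k\|^r\le2^rK_r\sum_{i\in G_{j-1}\cup G_j}\Delta_i .
\]
Summation over $j$ proves \eqref{eq:LP}.
\end{proof}

For constant step sizes, we obtain the statements from the introduction.

\begin{corollary}\label{c:main}
Let $X$ be a uniformly convex Banach space. Let $T$ be either an $\alpha$-averaged self-map of a convex set $C$, that is, $T=(1-\alpha)\Id+\alpha R$ with $R:C\to C$ nonexpansive, or a firmly nonexpansive operator on $C=X$ in the sense of Bruck. In the second case, set $\alpha:=\frac12$. If $y\in\Fix T$, then for all $x\in C$,
\[
\|T^nx-T^{n-1}x\|=o(n^{-1/2}).
\]
If $X$ is $r$-uniformly convex, then for all $n\ge1$,
\begin{equation}\label{eq:powerfirm}
\|T^nx-y\|^r\le\|x-y\|^r-\frac1{K_r}\Big(\frac{1-\alpha}{\alpha}\,n\Big)^{r/2}\|T^nx-T^{n-1}x\|^r ,
\end{equation}
and
\[
\sum_{n\ge1}n^{r/2-1}\|T^nx-T^{n-1}x\|^r\le2^{r+1}K_r\Big(\frac\alpha{1-\alpha}\Big)^{r/2}\|x-y\|^r .
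\]
\end{corollary}

\begin{proof}
Apply Theorems~\ref{t:littleo} and~\ref{t:LP} to (E) with $\lambda_n=\alpha$ or, by Remark~\ref{r:bruck}, to (I) with $\lambda_n=1$.
\end{proof}

\begin{remark}
Throughout the paper, including the abstract and the introduction, an averaged self-map of $C$ is understood as in the corollary: the operator $R$ has to map $C$ into itself. For $C=X$, which is the setting of \cite{BS}, this is no restriction.

Applying the $\alpha$-firm inequality of \cite{BS} $n$ times gives an estimate of the form \eqref{eq:powerfirm} with a factor of order $n$. The corollary replaces it by $n^{r/2}$. The proof uses the structure of the two iterations, and we make no claim for arbitrary $\alpha$-firmly nonexpansive operators.
\end{remark}

\section{Optimality}\label{s:optimal}
Let $r\ge2$ and $N\ge4$. We equip $\Z_N:=\Z/N\Z$ with the uniform probability measure and consider on $L_r(\Z_N)$ the operators $Rf(i):=f(i+1)$ and $T:=\frac12(\Id+R)$. A \emph{wave of amplitude} $\kappa\ge0$ is a function $e(i)=\kappa\cos(2\pi i/N+\varphi)$. Its norm lies between $\kappa/\sqrt2$ and $\kappa$.

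The operators $T$ and $\Id-T$ map waves to waves. They multiply the amplitude by $\cos(\pi/N)\ge\exp(-\pi^2/N^2)$ and by $\sin(\pi/N)\ge2/N$, respectively. With $\gamma:=\exp(-\pi^2)$, we get
\begin{equation}\label{eq:wave}
\|T^ne-T^{n-1}e\|\ge\gamma\kappa/N\qquad\text{for }1\le n\le N^2 .
\end{equation}

Our first observation is that, in $\ell_r$, Corollary~\ref{c:main} gives the only obstruction to slow decay.

\begin{proposition}\label{p:sharp}
For $r\in[2,\infty)$, there is a linear $\frac12$-averaged operator $T$ on $\ell_r$ with the following property. For every nonincreasing sequence $b_n\ge0$ with $\sum_nn^{r/2-1}b_n^r<\infty$, there exists $x\in\ell_r$ such that $\|T^nx-T^{n-1}x\|\ge b_n$ for all $n\ge1$.
\end{proposition}

\begin{proof}
Identify $\ell_r$ with the $\ell_r$-sum of the spaces $L_r(\Z_{N_j})$, where $N_j:=2^{j+2}$, $j\ge0$. Let $T$ act on each summand as above. As the $j$-th component of $x$, take a wave of amplitude $N_jb_{4^j}/\gamma$. By Cauchy's condensation test, $\sum_j2^{jr}b_{4^j}^r<\infty$, so that $x\in\ell_r$. For $4^j\le n<4^{j+1}$, inequality \eqref{eq:wave} gives $\|T^nx-T^{n-1}x\|\ge b_{4^j}\ge b_n$.
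\end{proof}

Next we show that the geometric assumption in Theorem~\ref{t:LP} is the right one. The converse implication below is a variant of the linear results in \cite{Xu,MTX}. It uses the idea of Bourgain \cite{Bo} to imitate a martingale by functions with widely separated frequencies.

\begin{thm}\label{t:char}
For a Banach space $Y$ and $r\in[2,\infty)$, the following are equivalent.
\begin{itemize}
\item[i)] The space $Y$ has an equivalent $r$-uniformly convex norm.
\item[ii)] For some equivalent norm on $Y$, there is a constant $K$ such that
\[
\sum_{n\ge1}n^{r/2-1}\|T^nx-T^{n-1}x\|^r\le K\|x-y\|^r
\]
for every $\frac12$-averaged operator $T$ on $\ell_r(Y)$, all $x\in\ell_r(Y)$ and all $y\in\Fix T$.
\end{itemize}
\end{thm}

\begin{proof}
Inequality \eqref{eq:runif} passes from $Y$ to $\ell_r(Y)$ by summation. Hence i) implies ii) by Corollary~\ref{c:main}.

Assume ii). Every function $f:\{-1,1\}^m\to Y$ can be written as
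\[
f(\epsilon)=\E f+\sum_{k=1}^m\epsilon_k\,d_k(\epsilon_1,\dots,\epsilon_{k-1}).
\]
By Pisier's renorming theorem \cite{Pi}, statement i) holds if $\sum_k\E\|d_k\|^r\le K'\,\E\|f\|^r$ with a constant $K'$ independent of $m$ and $f$.

Set $N_m:=4$ and $N_{k-1}:=4mN_k^2$. Let $h_k:\Z_{N_k}\to\{-1,1\}$ be equal to $1$ exactly on $\{0,\dots,N_k/2-1\}$. On $G:=\Z_{N_1}\times\dots\times\Z_{N_m}$, define $F(i):=f(h_1(i_1),\dots,h_m(i_m))$. Let $R$ be the translation by $(1,\dots,1)$ on $L_r(G;Y)$, and let $T:=\frac12(\Id+R)$. This space is isometric to an $\ell_r$-summand of $\ell_r(Y)$, and we may extend $R$ by the identity. So ii) applies with $x=F$ and $y=0$. Note that $\|F\|^r=\E\|f\|^r$.

Let $\Pi_k$ be the operator which averages over $i_{k+1},\dots,i_m$ and convolves in the variable $i_k$ with $\cos(2\pi i_k/N_k)$. It has norm at most one and commutes with $T$. Moreover,
\[
\Pi_kF(i)=d_k\big(h_1(i_1),\dots,h_{k-1}(i_{k-1})\big)\,e_k(i_k),
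\]
where $e_k$ is a wave of amplitude $2/(N_k\sin(\pi/N_k))\ge2/\pi$.

Call $(i_1,\dots,i_{k-1})$ \emph{good} if $h_l(i_l+b)=h_l(i_l)$ for all $l<k$ and $0\le b\le N_k^2$. Conditionally on the signs $h_l(i_l)$, $l<k$, this event has probability at least $1-\sum_{l<k}2N_k^2/N_l\ge\frac12$. For $n\le N_k^2$, the operator $T^n-T^{n-1}$ is a polynomial in $R$ of degree at most $N_k^2$. At good points, it therefore acts only on the factor $e_k$ of $\Pi_kF$. By \eqref{eq:wave},
\[
\|T^nF-T^{n-1}F\|^r\ge\|(T^n-T^{n-1})\Pi_kF\|^r\ge\frac12\Big(\frac{2\gamma}{\pi N_k}\Big)^r\E\|d_k\|^r .
\]
We multiply by $n^{r/2-1}$ and sum over the pairwise disjoint ranges $N_k^2/2<n\le N_k^2$. This gives
\[
\frac12\Big(\frac{\sqrt2\,\gamma}\pi\Big)^r\sum_{k=1}^m\E\|d_k\|^r\le K\,\E\|f\|^r .\qedhere
\]
\end{proof}

For a linear averaged operator on a reflexive space, the iterates converge in norm by asymptotic regularity and the mean ergodic theorem. Restarting \eqref{eq:BB} close to the limit then gives \eqref{eq:new1}. For nonlinear operators, reflexivity is not enough.

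\begin{proposition}\label{p:reflexive}
There are a reflexive Banach space $X$, a closed convex cone $C\subseteq X$, a nonexpansive operator $R:C\to C$ with $R0=0$ and a point $x_0\in C$ such that the iterates $x_{n+1}:=\frac12(x_n+Rx_n)$ satisfy
\[
\liminf_{n\to\infty}\sqrt n\,\|x_{n+1}-x_n\|>0 .
\]
\end{proposition}

The construction is given in the appendix. We do not know whether such an example exists in a superreflexive space.

\section{Illustrative Examples}\label{s:examples}
We return to the settings discussed in \cite[Section 6]{BS}.

\subsection{Semigroup Theory}
Let $C$ be a closed, convex subset of a Banach space, and let $R:C\to C$ be nonexpansive. The semigroup generated by $R-\Id$ has the trajectories
\[
u(t)=\lim_{n\to\infty}\big((1-\tfrac tn)\Id+\tfrac tnR\big)^nx,\qquad x\in C .
\]
They solve $u'=Ru-u$ with $u(0)=x$. Since our constants do not depend on the step sizes, we can pass to the limit.

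\begin{corollary}
Let $X$ be a uniformly convex Banach space and $y\in\Fix R$. Then $\sqrt t\,\|u'(t)\|\to0$ as $t\to\infty$. If $X$ is $r$-uniformly convex, then
\[
\int_0^\infty\big(\sqrt t\,\|u'(t)\|\big)^r\,\frac{dt}t\le2^{r/2}K_r\,\|x-y\|^r .
\]
\end{corollary}

\begin{proof}
Fix $0\le s<t$. Perform $n$ steps of (E) with the step size $(t-s)/n$, starting in $u(s)$. As $n\to\infty$, we have $\tau_n\to t-s$, $x_n\to u(t)$ and $a_n\to-u'(t)$.

Let $D_s:=\|u(s)-y\|$, which we may assume to be positive, and $d:=\lim_{s\to\infty}D_s$. Theorem~\ref{t:local} gives
\[
\sqrt{t-s}\,\|u'(t)\|\le36\,D_s\,\omega(2\eta)\qquad\text{for }t-s\ge1,\ \eta>1-d/D_s .
\]
The first claim now follows as in the proof of Theorem~\ref{t:littleo}. With $s=t/2$, inequality \eqref{eq:localr} gives $t^{r/2}\|u'(t)\|^r\le2^{r/2}K_r(D_{t/2}^r-D_t^r)$. It remains to note that $\int_0^\infty(D_{t/2}^r-D_t^r)\,dt/t=(D_0^r-d^r)\log2$.
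\end{proof}

\subsection{The Proximal Point Algorithm}
In Hilbert spaces, Br\'ezis and Lions \cite{BL} proved the weak convergence of (I) under the condition $\sum_n\lambda_n^2=\infty$. In $r$-uniformly convex spaces, the classical results \cite{BR,Re} use the condition $\sum_n\lambda_n^r=\infty$, which comes from an estimate of type \eqref{eq:old}. We get the Hilbert space condition for every modulus of convexity, together with a rate.

\begin{corollary}
Let $X$ be a uniformly convex Banach space and let $A$ be $m$-accretive with $A^{-1}0\neq\emptyset$. If $\sum_n\lambda_n^2=\infty$, then the iterates $x_n:=J_{\lambda_n}x_{n-1}$ satisfy
\[
\operatorname{dist}(0,Ax_n)=o\Big(\Big(\sum_{i=1}^n\lambda_i^2\Big)^{-1/2}\Big).
\]
If $X$ also has Opial's property or a Fr\'echet differentiable norm, then $(x_n)_n$ converges weakly to a zero of $A$.
\end{corollary}

\begin{proof}
Since $a_n\in Ax_n$, the rate is given by Theorem~\ref{t:littleo}. By \eqref{eq:res}, we have $\|x_n-J_1x_n\|\le\|a_n\|\to0$. Browder's demiclosedness principle shows that all weak cluster points lie in $\Fix J_1=A^{-1}0$. Under Opial's property, weak convergence now follows from Fej\'er monotonicity, see \cite[Section 5]{BS}.

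Let the norm be Fr\'echet differentiable, with duality mapping $\mathcal J$. By a result of Reich \cite{Re} on products of nonexpansive operators, $\lim_n\langle x_n,\mathcal J(y_1-y_2)\rangle$ exists for any two common fixed points $y_1,y_2$ of the factors $J_{\lambda_n}$. For two weak cluster points, this gives $\|y_1-y_2\|^2=0$.
\end{proof}

\subsection{Compositions in $L_p$ Spaces}
Finite compositions and convex combinations of averaged operators on a Banach space are averaged \cite[Proposition 3.5]{BS}. For example, consider a neural network $T$ on $\ell_p$ with averaged affine layers and stable activation functions, that is, nondecreasing $1$-Lipschitz functions vanishing at zero. Let $2\le p<\infty$. If $T$ has a fixed point, Corollary~\ref{c:main} gives
\[
\sum_{n\ge1}n^{p/2-1}\|T^nx-T^{n-1}x\|_p^p<\infty\qquad\text{and}\qquad\|T^nx-T^{n-1}x\|_p=o(n^{-1/2}).
\]
The same is true for every averaged operator on an $L_p$ space which has a fixed point.

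\appendix
\section{Proof of Proposition \ref{p:reflexive}}
\begin{proof}
1. \emph{The space.} Consider real sequences $w=(w(i))_{i\ge1}$, extended by zero to $i\le0$, and the dyadic blocks $I_j:=[2^j,2^{j+1})$, $j\ge0$. Let $X$ consist of all sequences with
\[
|w|_0:=\Big(\sum_{j\ge0}\max_{i\in I_j}|w(i)|^2\Big)^{1/2}<\infty .
\]
As an $\ell_2$-sum of finite dimensional spaces, $X$ is reflexive. The oscillation $\osc w:=\sup w-\inf w$ satisfies $\sup_i|w(i)|\le\osc w\le2|w|_0$. We use the equivalent norm $\|w\|:=\max\{\osc w,\frac13|w|_0\}$. Let $C$ be the cone of nonnegative sequences in $X$.

2. \emph{The operator.} For a function $w$ on $\Z$, set $Fw(i):=\max\{w(i-1),w(i-2)\}$. For $w\in C$, let $q(w)$ be the fifth largest of the numbers $\max_{I_j}Fw$, $j\ge0$, counted with multiplicity. Define
\[
Rw:=\max\{Fw,q(w)\}-q(w).
\]
Then $R0=0$, and $Rw\ge0$ is supported on at most four blocks.

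For $w,w'\in C$, the number $q(w)-q(w')$ and all values of $Fw-Fw'$ lie between $\inf(w-w')$ and $\sup(w-w')$. The same is then true for the values of $\max\{Fw,q(w)\}-\max\{Fw',q(w')\}$. Hence $\osc(Rw-Rw')\le\osc(w-w')$. Since $Rw-Rw'$ is supported on at most eight blocks, its norm equals its oscillation. Thus $R$ is nonexpansive.

3. \emph{Bounds for the iterates.} Choose an integer $N\ge1$ with $\sum_{n>N}\exp(-n/32)\le\frac19$. Set $\delta_n:=0$ for $n\le N$ and $\delta_n:=\exp(-n/32)$ for $n>N$. Let $x_0$ be the indicator function of $[N,2N]$. With a binomial random variable $B_n$ with parameters $n$ and $\frac12$, put
\[
f_n(i):=\Prob(2B_n\ge i-2N),\qquad h_n(i):=\Prob(B_n\le i-N).
\]
Here $f_n$ is nonincreasing and $h_n$ is nondecreasing in $i$. Therefore $f_{n+1}=\frac12(f_n+Ff_n)$ and $h_{n+1}=\frac12(h_n+Fh_n)$. Since $F$ is order preserving and $Rw\le Fw$, induction gives
\begin{equation}\label{eq:upper}
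x_n\le\min\{f_n,h_n\}.
\end{equation}

In particular, $Fx_n$ vanishes outside $(N,2N+2n+2]$. For $n\le N$, this interval is contained in $(N,8N]$. For $n>N$, Hoeffding's inequality gives $Fx_n\le\Prob(B_n\le n/4)\le\delta_n$ outside $(N+\frac n4,8N+2n]$. An interval $(a,8a]$ meets at most four blocks. Hence $q(x_n)\le\delta_n$, and so $Rx_n\ge Fx_n-\delta_n$.

For $p_n:=f_n+h_n-1$, a direct computation shows that
\[
Fp_n(i)=Ff_n(i)+Fh_n(i)-1-\min\big\{\Prob(2B_n=l),\,\Prob(B_n=l+N+1)\big\},
\]
where $l:=i-2-2N$. The minimum vanishes for $n\le N$. For $n>N$, we distinguish the cases $l\le3n/4$ and $l>3n/4$. The minimum is then at most $\max\{\Prob(B_n\le3n/8),\Prob(B_n\ge3n/4)\}\le\delta_n$. Since $x_0=p_0$ and $F$ commutes with the addition of constants, induction gives
\begin{equation}\label{eq:lower}
x_n\ge p_n-\sum_{k<n}\delta_k\ge p_n-\tfrac19 .
\end{equation}

4. \emph{The displacements.} For large $n$, let $m:=2n$, $k:=\lceil3\sqrt m\,\rceil$ and $i:=2N+m$. By \eqref{eq:upper}, \eqref{eq:lower} and Chebyshev's inequality,
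\begin{align*}
x_{m-k}(i)&\le\Prob(2B_{m-k}\ge m)\le\tfrac19,\\
x_{m+k}(i)&\ge\tfrac89-\Prob(2B_{m+k}<m)-\Prob(B_{m+k}>m)\ge\tfrac79-o(1).
\end{align*}
For large $n$, we have $m-k\ge n$, so that Lemma~\ref{l:mono} yields
\[
\tfrac12\le\|x_{m+k}-x_{m-k}\|\le2k\,\|x_{n+1}-x_n\| .
\]
As $k=O(\sqrt n)$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB}
J.-B. Baillon and R.~E. Bruck.
The rate of asymptotic regularity is $O(1/\sqrt n)$.
In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, Lecture Notes in Pure and Appl. Math. 178, pages 51--81. Dekker, 1996.

\bibitem{BT}
H.~H. Bauschke and T.~T. Tung.
Ces\`aro means of firmly nonexpansive iterates need not converge strongly.
arXiv:2605.25491, 2026.

\bibitem{BS}
A.~B\"erd\"ellima and G.~Steidl.
On $\alpha$-firmly nonexpansive operators in $r$-uniformly convex spaces.
arXiv:2104.05304, 2021.

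\bibitem{Bo}
J.~Bourgain.
Some remarks on Banach spaces in which martingale difference sequences are unconditional.
\emph{Ark. Mat.}, 21:163--168, 1983.

\bibitem{BC}
M.~Bravo and R.~Cominetti.
Sharp convergence rates for averaged nonexpansive maps.
\emph{Israel J. Math.}, 227:163--188, 2018.

\bibitem{BL}
H.~Br\'ezis and P.-L. Lions.
Produits infinis de r\'esolvantes.
\emph{Israel J. Math.}, 29:329--345, 1978.

\bibitem{Bruck}
R.~E. Bruck.
Nonexpansive projections on subsets of Banach spaces.
\emph{Pacific J. Math.}, 47:341--355, 1973.

\bibitem{BR}
R.~E. Bruck and S.~Reich.
Nonexpansive projections and resolvents of accretive operators in Banach spaces.
\emph{Houston J. Math.}, 3:459--470, 1977.

\bibitem{CSV}
R.~Cominetti, J.~A. Soto, and J.~Vaisman.
On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis.
\emph{Israel J. Math.}, 199:757--772, 2014.

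\bibitem{DY}
D.~Davis and W.~Yin.
Convergence rate analysis of several splitting schemes.
In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, pages 115--163. Springer, 2016.

\bibitem{GL}
A.~Genel and J.~Lindenstrauss.
An example concerning fixed points.
\emph{Israel J. Math.}, 22:81--86, 1975.

\bibitem{Gr}
C.~W. Groetsch.
A note on segmenting Mann iterates.
\emph{J. Math. Anal. Appl.}, 40:369--372, 1972.

\bibitem{HN}
T.~Hyt\"onen and A.~Naor.
Heat flow and quantitative differentiation.
\emph{J. Eur. Math. Soc.}, 21:3415--3466, 2019.

\bibitem{Ko}
Y.~Kobayashi.
Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups.
\emph{J. Math. Soc. Japan}, 27:640--665, 1975.

\bibitem{Kr}
M.~A. Krasnosel'ski\u{\i}.
Two remarks on the method of successive approximations.
\emph{Uspekhi Mat. Nauk}, 10:123--127, 1955.

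\bibitem{MTX}
T.~Mart\'inez, J.~L. Torrea, and Q.~Xu.
Vector-valued Littlewood--Paley--Stein theory for semigroups.
\emph{Adv. Math.}, 203:430--475, 2006.

\bibitem{Ma}
S.~Matsushita.
On the convergence rate of the Krasnosel'ski\u{\i}--Mann iteration.
\emph{Bull. Aust. Math. Soc.}, 96:162--170, 2017.

\bibitem{OS}
D.~Ornstein and L.~Sucheston.
An operator theorem on $L_1$ convergence to zero with applications to Markov kernels.
\emph{Ann. Math. Statist.}, 41:1631--1639, 1970.

\bibitem{Pi}
G.~Pisier.
Martingales with values in uniformly convex spaces.
\emph{Israel J. Math.}, 20:326--350, 1975.

\bibitem{Re}
S.~Reich.
Weak convergence theorems for nonexpansive mappings in Banach spaces.
\emph{J. Math. Anal. Appl.}, 67:274--276, 1979.

\bibitem{Xu}
Q.~Xu.
Littlewood--Paley theory for functions with values in uniformly convex spaces.
\emph{J. Reine Angew. Math.}, 504:195--226, 1998.

\end{thebibliography}

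\end{document}
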